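\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Critical gains of the regularized neural network for monotone general variational inequalities with a self-adjoint operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anh, Hai and Manh solve general variational inequalities with a monotone couple $(A,F)$, where $A$ is linear and self-adjoint with spectrum in $[\lambda,L_A]\subset(0,\infty)$, by a neural network with a Tikhonov parameter $\alpha(t)$ and a gain $\mu(t)$. They require $\alpha\mu\to\infty$. Keeping their other hypotheses, we determine how far this requirement can be lowered. If $F$ is $L$-Lipschitz in the energy norm of $A$ and $\dot\mu/\mu\to0$, the critical value of $\alpha\mu$ is $\frac14L^2(1/\lambda-1/L_A)$. Above it all trajectories converge strongly. Below it a single linear problem in $\mathbb R^4$ has unbounded trajectories for every continuous gain bounded away from zero. When $L$ refers to the original norm, we compute the critical value for $L_A/\lambda\le10$; on $[2+\sqrt3,10]$ the factor $1/4$ becomes $1/(3\sqrt3)$. For larger ratios the factor lies between these two numbers and tends to $1/4$. A constant gain suffices for all problems if and only if $A$ is a multiple of the identity. We also find the best constant in the gain condition for strongly monotone couples, and carry the two exact critical values over to the explicit scheme with small steps.

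\medskip\noindent
\textbf{Keywords} General variational inequality $\cdot$ Monotone couple $\cdot$ Regularized neural network $\cdot$ Critical gain $\cdot$ Lower bound

\noindent
\textbf{Mathematics Subject Classification} 47J20 $\cdot$ 49J40 $\cdot$ 34D23 $\cdot$ 93D10
\end{abstract}

\section{Introduction and Preliminaries}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P$ is the metric projection onto $C$. Given $A,F:H\to H$, the general variational inequality asks for
\begin{equation}
x^*\in H\ \text{ with }\ Fx^*\in C\ \text{ and }\ \ip{Ax^*}{y-Fx^*}\ge0\quad\forall y\in C. \tag{GVI($A,F,C$)}
\end{equation}
The case $A=I$ is the inverse variational inequality. The couple $(A,F)$ is $\gamma$-strongly monotone if $\ip{Ax-Ax'}{Fx-Fx'}\ge\gamma\|x-x'\|^2$ for all $x,x'$, where $\gamma>0$. It is monotone if this holds with $\gamma=0$. Put $F_\alpha=F+\alpha I$. Anh, Hai and Manh \cite{AHM} study the regularized neural network
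\begin{equation}\label{NN}
\dot x=P\big(F_{\alpha(t)}x-\mu(t)Ax\big)-F_{\alpha(t)}x
\end{equation}
under the following hypotheses.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(A1)] $A$ is linear and self-adjoint with $\lambda I\le A\le L_AI$, $\lambda>0$, and $F$ is Lipschitz continuous.
\item[(A2)] The couple $(A,F)$ is monotone, $F$ is sequentially weak-to-weak continuous, and the solution set is nonempty and convex.
\item[(A3)] The gain $\mu$ is positive and continuous. The function $\alpha$ is positive and $C^1$, with $\alpha\to0$, $\dot\alpha/\alpha^2\to0$ and $\int_0^\infty\alpha=\infty$.
\end{itemize}
\end{assumption}

They prove strong convergence when $\alpha\mu\to\infty$, for \eqref{NN} and for its Euler scheme \cite[Theorems 3.2 and 4.1]{AHM}. For a $\gamma$-strongly monotone couple with $L$-Lipschitz $F$, they take $\alpha=0$ and obtain exponential convergence when $\mu>L^2/(2\gamma)$ \cite[Theorem 3.3]{AHM}.

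General variational inequalities go back to Noor \cite{Noor}, and a projection network for them to Xia and Wang \cite{XW}. For $A=I$, the unregularized network was analysed in \cite{Zou,VHT} and the regularized one in \cite{AH}. Later work includes second-order systems \cite{Tran} and implicit methods for monotone pairs \cite{LDT}. As far as we know, the literature on \eqref{NN} gives only sufficient conditions on the gain. The question of necessity matters because the gain makes the system stiff: the discrete theorem of \cite{AHM} uses steps of size $o(1/\mu)$.

In this paper we prove lower bounds on the gain and convergence theorems that match them. Write
\[
\kappa=\frac{L_A}{\lambda},\qquad \Delta=\frac1\lambda-\frac1{L_A},\qquad \|x\|_A=\ip{Ax}{x}^{1/2}.
\]
We call $\|\cdot\|_A$ the energy norm. A gain is \emph{regular} if it is $C^1$ and $\dot\mu/\mu\to0$. The \emph{critical value} of a class of problems is the infimum of the numbers $\theta>0$ such that, under Assumption \ref{ass}, all trajectories converge to a solution whenever $\mu$ is regular and $\liminf\alpha\mu>\theta$. Theorems \ref{conv} and \ref{div} give the following.
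\begin{itemize}
\item If $F$ is $L$-Lipschitz in the energy norm, the critical value is $L^2\Delta/4$ for every $\kappa$.
\item If $F$ is $L$-Lipschitz in the original norm and $1<\kappa\le10$, it is $L^2\theta_*$, with $\theta_*$ given by \eqref{thetastar}. In particular, it is $L^2\Delta/(3\sqrt3)$ for $2+\sqrt3\le\kappa\le10$.
\item In the original norm with $\kappa>10$, we do not determine it exactly. It lies between $L^2\Delta/(3\sqrt3)$ and $L^2\Delta/4$, and it tends to $L^2/(4\lambda)$ as $L_A\to\infty$.
\end{itemize}
For large $\mu$ the projection enforces a constraint with a lag of order $1/\mu$. If $A$ is not scalar, this lag can feed energy into a rotation of the trajectory, while the regularization removes energy at rate $\alpha$. The critical value balances the two effects.

Our tools have well-known origins. The convergence proofs use multipliers in the manner of Popov \cite{Popov} and of integral quadratic constraints \cite{MR}. The Lyapunov function of Section 2 is related to Fukushima's regularized gap function \cite{Fuk}, which gives descent without a restriction on the projection parameter for ordinary variational inequalities. The lower bounds use Chetaev functions \cite{Chet} and are instances of dissipation-induced instability \cite{KM}.

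The rest of this section collects the lemmas. Section 2 treats strongly monotone couples, Section 3 the network \eqref{NN}, and Section 4 its discretization. The extremal problems are constructed in Section 5. Unless stated otherwise, Lipschitz constants refer to the original norm. The letters $c,K$ denote positive constants that may change from line to line.

\begin{lemma}[{\cite[Theorems 2.2 and 3.1, Lemma 3.2]{AHM}}]\label{path}
Under \textup{(A1)}, a problem with a strongly monotone couple has exactly one solution. Under Assumption \ref{ass}, the solutions $x_\alpha$ of \textup{GVI($A,F_\alpha,C$)} are bounded, converge strongly as $\alpha\to0$ to a solution $x^\dagger$ of \textup{GVI($A,F,C$)}, and satisfy $\|x_\alpha-x_\beta\|\le K|\alpha-\beta|/\beta$. Moreover, \eqref{NN} has a unique global trajectory from each initial point.
\end{lemma}

\begin{lemma}\label{three}
Let \textup{(A1)} hold, let $F$ be $1$-Lipschitz, and let $(A,F)$ be monotone. For $d=x-x'$ and $f=Fx-Fx'$,
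\[
\|Af\|\le\|Ad\|+2\sqrt{L_A\ip{Ad}{f}}.
\]
\end{lemma}

\begin{proof}
Let $\|u\|=1$, $t>0$ and $f'=F(x'+tu)-Fx'$, so that $\|f'\|\le t$. Monotonicity gives $\ip{A(d-tu)}{f-f'}\ge0$. Hence $\ip{u}{Af}\le t^{-1}\ip{Ad}{f}+\|Ad\|+tL_A$. Optimize over $u$ and $t$.
\end{proof}

Along a trajectory of \eqref{NN}, let $\bar x=x_{\alpha(t)}$. For a strongly monotone couple we also allow $\alpha\equiv0$, and then $\bar x=x^*$. Put
\begin{gather*}
e=x-\bar x,\qquad f=Fx-F\bar x,\qquad v=\dot x,\qquad g=\tfrac{d}{dt}Fx,\qquad w=\dot v,\\
y=F_\alpha x+v,\qquad \bar y=F_\alpha\bar x,\qquad r=y-\bar y=v+f+\alpha e,\\
m=Ax+v/\mu,\qquad \bar m=A\bar x,\qquad \Gamma=-\ip{m}{r}.
\end{gather*}
If $\mu$ is $C^1$, the functions $x,Fx,v,y,m,\bar x,\bar y$ are locally Lipschitz. Relations involving their derivatives are meant almost everywhere. By Lemma \ref{path},
\begin{equation}\label{drift}
\dot e=v+o(\alpha),\qquad \dot f=g+o(\alpha),\qquad \dot{\bar y}=o(\alpha).
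\end{equation}
These errors vanish when $\alpha\equiv0$.

\begin{lemma}\label{traj}
We have
\begin{equation}\label{gap}
0\le\mu\Gamma\le-\ip{\mu Ae+v}{r}.
\end{equation}
If $\mu$ is $C^1$, then also
\begin{equation}\label{dgap}
\ip{\dot m}{\dot y}\le0,\qquad -\dot\Gamma=\ip{\dot m}{r}-\ip{m-\bar m}{\dot{\bar y}}.
\end{equation}
\end{lemma}

\begin{proof}
Both $y$ and $\bar y$ lie in $C$. The characterization of $P$ and the definition of $\bar x$ give
\begin{equation}\label{normal}
\ip{m}{y'-y}\ge0,\qquad \ip{\bar m}{y'-\bar y}\ge0\qquad\forall y'\in C.
\end{equation}
The choices $y'=\bar y$ and $y'=y$, respectively, give \eqref{gap}. Using \eqref{normal} at two times, we get $\ip{m(t)-m(t')}{y(t)-y(t')}\le0$, so $\ip{\dot m}{\dot y}\le0$. The function $t'\mapsto\ip{m(t)}{y(t')}$ is minimal at $t'=t$, so $\ip{m}{\dot y}=0$. Likewise $\ip{\bar m}{\dot{\bar y}}=0$. Differentiating $\ip mr$ finishes the proof.
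\end{proof}

Most of our counterexamples have a common form. Let $(\cdot,\cdot)$ be the Hermitian product of $\mathbb C^n$, linear in the first argument. We regard $\mathbb C^n$ as $\mathbb R^{2n}$ with the inner product $\Re(\cdot,\cdot)$. A \emph{mode} consists of a real symmetric positive definite matrix $A$, a complex matrix $F$ and a vector $\xi$ such that
\[
AF+F^*A\ge0,\qquad (A\xi,\xi)=1,\qquad (AF\xi,\xi)=-i\omega\quad\text{with }\omega>0.
\]
We associate with it
\[
C=\{x:(x,A\xi)=0\},\qquad \eta=F\xi+i\omega\xi\in C,\qquad \vartheta=-\Re(i\omega\xi,\eta),
\]
and call $\vartheta$ its \emph{strength}. A solution of GVI($A,F,C$) has $Ax\perp C$ and $Fx\in C$. It is therefore a multiple of $\xi$, and then zero. Thus (A1) and (A2) hold, with $x^\dagger=0$.

For $D=I$ or $D=A^{-1}$, the network with $F+\alpha D$ in place of $F_\alpha$ reads
\begin{equation}\label{lin}
\dot x=-(I-P)(F+\alpha D)x-\mu PAx.
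\end{equation}
The nonnegative form of $AF+F^*A$ vanishes at $\xi$, so $F^*A\xi=-AF\xi$. Hence $p=(x,A\xi)$, $q=(Ax,\eta)$ and $\chi=(x,\eta)$ satisfy
\begin{equation}\label{pq}
\dot p=i\omega p+q-\alpha(Dx,A\xi),\qquad \dot\chi=-\mu q.
\end{equation}
We say that a linear network \emph{diverges} if it has an unbounded trajectory. The initial points of its bounded trajectories then form a proper subspace.

\begin{lemma}\label{inst}
Given a mode and $0<\theta<\vartheta/(AD\xi,\xi)$, there is $\mu_0\ge1$ with the following property. If $\mu$ is $C^1$, $\int_0^\infty dt/\mu=\infty$, and for all large $t$
\[
\mu\ge\mu_0,\qquad |\dot\mu|\le\mu/\mu_0,\qquad 0\le\alpha\mu\le\theta,
\]
then \eqref{lin} diverges.
\end{lemma}

\begin{proof}
Write $x=p\xi+u$ with $u\in C$, and put $\tilde p=p+\chi/\mu$. By \eqref{pq} and $PA\xi=0$,
\[
\dot{\tilde p}=i\omega p-\alpha(Dx,A\xi)-\dot\mu\chi/\mu^2,\qquad \dot u=-\mu PAu-\dot p\,P\xi.
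\]
Also $\Re(i\omega p\bar\chi)\ge\vartheta|p|^2-K|p|\|u\|$. With $K$ independent of $\mu_0$, we obtain for large $t$
\begin{align*}
\tfrac\mu2\tfrac d{dt}|\tilde p|^2&\ge\big(\vartheta-\theta(AD\xi,\xi)\big)|p|^2-K|p|\|u\|-K\mu_0^{-1}\|x\|^2,\\
-\tfrac\mu2\tfrac d{dt}\|u\|^2&\ge\lambda\mu^2\|u\|^2-K\mu\|u\|\|x\|\ge\tfrac\lambda2\mu_0^2\|u\|^2-K\|x\|^2.
\end{align*}
Let $U=|\tilde p|^2-\varepsilon\|u\|^2$. Choose first $\varepsilon>0$ small and then $\mu_0$ large. Then $\mu\dot U\ge c\|x\|^2$, and hence $\mu\dot U\ge c|U|$. Along the trajectory that passes through $\xi$ at a sufficiently late time, $U$ is positive from that time on and tends to infinity.
\end{proof}

\section{Strongly monotone general variational inequalities}

Here $\alpha\equiv0$ and the gain is constant:
\begin{equation}\label{NN0}
\dot x=P(Fx-\mu Ax)-Fx.
\end{equation}

\begin{theorem}\label{strong}
Let \textup{(A1)} hold, let $F$ be $L$-Lipschitz, and let $(A,F)$ be $\gamma$-strongly monotone.
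\begin{itemize}
\item[\textup{(i)}] If $\varepsilon:=\gamma\mu-\frac14L^2(1-\lambda/L_A)>0$, then every trajectory of \eqref{NN0} satisfies
\[
\|x(t)-x^*\|^2\le M\exp\Big(-\frac{\mu L_At}{M}\Big)\|x(0)-x^*\|^2,\qquad M=\frac{\mu^2L_A^2+L^2}{2\varepsilon}.
\]
\item[\textup{(ii)}] For any $\lambda<L_A$ and $0<c_0<\frac14$, there is such a problem in $\mathbb R^4$, linear and with suitable $L,\gamma$, for which \eqref{NN0} diverges when $\gamma\mu=c_0L^2(1-\lambda/L_A)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Dividing $A,\lambda,\gamma$ by $L_A$ and multiplying $\mu$ by $L_A$, we may assume $L_A=1$. Then $N=I-A$ satisfies $0\le N\le(1-\lambda)I$, so
\begin{equation}\label{margin}
\mu\ip{Ae}{f}-\tfrac14\ip{Nf}{f}\ge\varepsilon\|e\|^2,\qquad \mu\ip{Av}{g}-\tfrac14\ip{Ng}{g}\ge0.
\end{equation}
Define
\[
V=\tfrac{\mu^2}2\ip{Ae}{e}-\mu\Gamma-\tfrac12\|v\|^2-\ip vf-\tfrac14\ip{Nf}{f}.
\]
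The two inequalities in \eqref{gap}, together with \eqref{margin}, give
\begin{equation}\label{Vbounds}
\tfrac12\|\mu e+v\|_A^2+\tfrac12\ip{Nv}{v}+\varepsilon\|e\|^2\le V\le\tfrac12(\mu^2+L^2)\|e\|^2.
\end{equation}
Since $\mu\dot m=\mu Av+w$ and $r=v+f$, Lemma \ref{traj} yields
\begin{align*}
\dot V&=\mu^2\ip{Ae}{v}+\mu\ip{Av}{v+f}-\ip vg-\tfrac12\ip{Nf}{g}\\
&\le-\mu^2\ip{Ae}{f}-\ip{Av}{g}-\ip{Nv}{\mu v+\mu f+g}-\tfrac12\ip{Nf}{g}.
\end{align*}
Completing the square in $v$ gives $-\ip{Nv}{\mu v+\mu f+g}\le\frac1{4\mu}\ip{N(\mu f+g)}{\mu f+g}$. The terms in $\ip{Nf}{g}$ now cancel, and \eqref{margin} gives $\dot V\le-\mu\varepsilon\|e\|^2\le-\mu V/M$. The estimate follows from \eqref{Vbounds}.

(ii) Example \ref{ex2}(a) provides a mode $(A,F_0,\xi)$ with $\|F_0\|=1$ and $\vartheta/\|\xi\|^2=\frac14(1-\lambda/L_A)$. Take $F=F_0+\gamma A^{-1}$ and $L=1+\gamma/\lambda$. The couple $(A,F)$ is $\gamma$-strongly monotone. As $\gamma\to0$, we have $\mu\to\infty$ and $\gamma\mu\to c_0(1-\lambda/L_A)<\vartheta/\|\xi\|^2$. For small $\gamma$, Lemma \ref{inst} applies with $D=A^{-1}$ and $\alpha\equiv\gamma$.
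\end{proof}

\section{Regularized neural network}

For $1<\kappa\le2+\sqrt3$, define $s\in(0,\frac12]$ by
\begin{equation}\label{sdef}
\frac{\kappa-1}{\kappa+1}=\frac{s\sqrt{1-2s+4s^2-2s^3}}{1-s+s^2}.
\end{equation}
The right-hand side increases strictly from $0$ to $1/\sqrt3$ on $[0,\frac12]$: its denominator decreases, and the square of its numerator has derivative $2s(1-3s+8s^2-5s^3)>0$ for $s>0$. Put
\begin{equation}\label{thetastar}
\theta_*=\begin{cases}\dfrac{s(1-s+s^2)}{(1-s^2)^2(\lambda+L_A)},&1<\kappa\le2+\sqrt3,\\[3mm]
\dfrac{\Delta}{3\sqrt3},&\kappa\ge2+\sqrt3.\end{cases}
\end{equation}
The two expressions agree at $\kappa=2+\sqrt3$. In the first range, \eqref{sdef} and \eqref{thetastar} say that there is $\tau>0$ with
\begin{equation}\label{tau}
\tau(\lambda+L_A)=\frac{2(1-s+s^2)}{1-s^2},\qquad \tau^2\lambda L_A=\frac{1-s+2s^2}{1+s},\qquad \theta_*=\frac{s\tau}{2(1-s^2)}.
\end{equation}

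\begin{theorem}\label{conv}
Under Assumption \ref{ass}, every trajectory of \eqref{NN} converges strongly to $x^\dagger$ in each of the following cases.
\begin{itemize}
\item[\textup{(a)}] $F$ is $L$-Lipschitz in the energy norm or in the original norm, $\mu$ is regular, and $\liminf\alpha\mu>L^2\Delta/4$.
\item[\textup{(b)}] $F$ is $L$-Lipschitz, $1<\kappa\le10$, $\mu$ is regular, and $\liminf\alpha\mu>L^2\theta_*$.
\item[\textup{(c)}] $F$ is $L$-Lipschitz and $\liminf\alpha\mu>L^2/(4\lambda)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{div}
Let $\lambda,L>0$, and consider parameters $\alpha,\mu$ satisfying \textup{(A3)}. Each problem below satisfies \textup{(A1)} and \textup{(A2)}, has $F$ linear and $C$ a subspace, and has a unique solution.
\begin{itemize}
\item[\textup{(a)}] For every $L_A>\lambda$ there is a problem in $\mathbb R^4$, with $F$ being $L$-Lipschitz in the energy norm, for which \eqref{NN} diverges whenever $\mu/\alpha\to\infty$ and $\limsup\alpha\mu<L^2\Delta/4$.
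\item[\textup{(b)}] For every $L_A>\lambda$ there is a problem in $\mathbb R^4$, with $\|F\|=L$, for which \eqref{NN} diverges whenever $\mu/\alpha\to\infty$ and $\limsup\alpha\mu<L^2\theta_*$.
\item[\textup{(c)}] For every $0<\theta<L^2/(4\lambda)$ there is a finite-dimensional problem, with $\|F\|=L$ and $L_A$ large, for which \eqref{NN} diverges whenever $\mu=\theta/\alpha$.
\end{itemize}
\end{theorem}

The condition $\mu/\alpha\to\infty$ holds for every gain bounded away from zero. Replacing $(F,C,\alpha,\mu,t)$ by $(F/L,C/L,\alpha/L,\mu/L,Lt)$, we assume $L=1$ in the proofs of both theorems.

We first reduce convergence to an inequality between real numbers. A continuous function $\rho$ on the spectrum of $A$ is an \emph{admissible weight} if, for each $\varepsilon>0$, there is $K$ such that
\begin{equation}\label{adm}
\ip{\rho(A)f}{f}-\ip{\rho(A)d}{d}\le\varepsilon\|d\|^2+K\ip{Ad}{f}
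\end{equation}
for all increments $d=x-x'$, $f=Fx-Fx'$. Passing to difference quotients, \eqref{adm} also holds for the pair $(v,g)$. If $F$ is $1$-Lipschitz in the energy norm, then $\rho(a)=c_1a$ is admissible for $c_1\ge0$. If $F$ is $1$-Lipschitz in the original norm, then $\rho(a)=c_1+c_2a^2$ is admissible for $c_1,c_2\ge0$, by Lemma \ref{three}.

We call $\theta>0$ \emph{certified} if there are numbers $\psi_0,\psi_1,\varepsilon>0$ and $\tau\ge0$, admissible weights $\rho_0,\rho_1$, and continuous functions $\sigma_0,\sigma_1$ with the following property. For every $a$ in the spectrum of $A$, the quadratic form in five real variables
\begin{align*}
Q_a={}&\psi_0(\theta ae^2+v^2+fv)+\psi_1(\theta av^2+w^2+gw)-\tau a(v^2+fv)\\
&+\rho_0(a)(f^2-e^2)+\rho_1(a)(g^2-v^2)+\sigma_0(a)(fv+ge)+\sigma_1(a)(v^2+ew)
\end{align*}
satisfies $Q_a\ge\varepsilon(e^2+v^2+w^2)$.

\begin{lemma}\label{lyap}
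Let Assumption \ref{ass} hold. If $\theta$ is certified, $\mu$ is regular, and $\alpha\mu\ge\theta$ for large $t$, then $x(t)\to x^\dagger$.
\end{lemma}

\begin{proof}
Note that $\mu\to\infty$. Put $\mathcal E=\alpha\mu(1+\|e\|^2+\|v\|^2)+\|w\|^2$, and write $X\preceq Y$ if $X\le Y+o(1)\mathcal E$. We have $\|f\|\le K\|e\|$, $\|g\|\le K\|v\|$ and $\|x\|\le K+\|e\|$. Hence any product of two of these norms, $\|w\|$ and $1$ is $O(\mathcal E)$. Moreover,
\begin{equation}\label{mdot}
\mu\dot m=\mu Av+w-(\dot\mu/\mu)v,\qquad \dot y=w+g+\alpha v+\dot\alpha x.
\end{equation}
Inserting \eqref{drift} and \eqref{mdot} into the three relations of Lemma \ref{traj}, we get
\begin{equation}\label{threeineq}
\begin{aligned}
\tfrac\mu2\tfrac d{dt}\|e\|_A^2&\preceq-\mu\ip{Ae}{f}-\alpha\mu\|e\|_A^2-\ip{v}{v+f},\\
\tfrac\mu2\tfrac d{dt}\|v\|_A^2&\preceq-\mu\ip{Av}{g}-\alpha\mu\|v\|_A^2-\ip{w}{w+g},\\
-\dot\Gamma&\preceq\ip{Av}{v+f}.
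\end{aligned}
\end{equation}
The only discarded terms that carry a factor $\mu$ are $\mu\ip{Ae}{\dot{\bar x}}$ and $\mu\dot\alpha\ip{Av}{x}$. Both are $o(1)\mathcal E$, because $\dot{\bar x}$ and $\dot\alpha$ are $o(\alpha)$.

Define
\[
V_0=\tfrac12\big(\psi_0\|e\|_A^2+\psi_1\|v\|_A^2\big),\quad
W=\tau\Gamma+\ip{\sigma_0(A)f}{e}+\ip{\sigma_1(A)e}{v},\quad V=V_0-\frac W\mu.
\]
By \eqref{gap}, $|W|\le KV_0$ for large $t$. Thus eventually $V_0/2\le V\le2V_0$, and $(\dot\mu/\mu)W=o(1)\mathcal E$.

Let $Q$ be obtained from $Q_a$ by replacing $a$ with $A$ and products with inner products. By the spectral theorem, $Q\ge\varepsilon(\|e\|^2+\|v\|^2+\|w\|^2)$. Let $R$ be the sum of the terms of $Q$ that contain $\rho_0$ or $\rho_1$. From \eqref{drift} and \eqref{threeineq},
\[
\mu\dot V\preceq-Q-2(\alpha\mu-\theta)V_0+\Big[R-\mu\psi_0\ip{Ae}{f}-\mu\psi_1\ip{Av}{g}\Big].
\]
The two inner products in the bracket are nonnegative. By \eqref{adm} and $\mu\to\infty$, the bracket is eventually at most $\frac\varepsilon2(\|e\|^2+\|v\|^2)$. Therefore $\mu\dot V\preceq-c(\alpha\mu V_0+\|w\|^2)$. Absorbing the error term, we arrive at
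\begin{equation}\label{final}
\dot V\le-c\alpha V+o(\alpha).
\end{equation}
Since $\int_0^\infty\alpha=\infty$, Gronwall's inequality gives $V\to0$. So $e\to0$, and Lemma \ref{path} applies.
\end{proof}

\begin{lemma}\label{cert}
\textup{(i)} If $F$ is $1$-Lipschitz in either norm, every $\theta>\Delta/4$ is certified.

\textup{(ii)} If $F$ is $1$-Lipschitz in the original norm and $1<\kappa\le10$, every $\theta>\theta_*$ is certified.
\end{lemma}

\begin{proof}
(i) Choose $0<\tau<1/L_A$ and $\theta'$ with $(1/\lambda-\tau)/4<\theta'<\theta$. Let $j(a)=a$ for the energy norm and $j(a)=\lambda$ for the original norm. Take $\psi_0=1$, $\rho_0=\theta'j$, $\rho_1=\psi_1j/\lambda$ and $\sigma_0=\sigma_1=0$. Then
\[
Q_a\ge(\theta-\theta')\lambda e^2+\big[(1-\tau a)(v^2+fv)+\theta'\lambda f^2\big]+\psi_1(w^2+gw+g^2)-\psi_1\kappa v^2.
\]
The bracket is positive definite, uniformly in $a$, because $0<1-\tau a<4\theta'\lambda$ on $[\lambda,L_A]$. It remains to take $\psi_1>0$ small.

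(ii) \emph{Step 1: reduction to a polynomial.} Let $\psi(z)=\psi_0+\psi_1z$ with $\psi_0,\psi_1>0$, let $\tau\ge0$, and let $\rho>0$ be admissible. Consider
\[
\Pi_a(z)=\theta_*a\psi(z)+z\big(\psi(z)-\tau a-\rho(a)\big)-\frac{(\psi(z)-\tau a)^2}{4\rho(a)}=\pi_0+\pi_1z+\pi_2z^2.
\]
We claim that it suffices to have $\pi_2>0$ and $\Pi_a\ge0$ on $[0,\infty)$ for all $a\in[\lambda,L_A]$. These conditions imply $\pi_0\ge0$ and $\pi_1+2\sqrt{\pi_0\pi_2}\ge0$. Take
\[
\rho_0=0,\qquad\rho_1=\rho,\qquad\sigma_0=\tau a-\psi_0,\qquad\sigma_1=2\sqrt{\pi_0\pi_2}+\frac{\psi_1\sigma_0}{2\rho}.
\]
Then $f$ disappears from $Q_a$, and minimizing over $g$ gives
\[
Q_a\ge(\sqrt{\pi_0}\,e+\sqrt{\pi_2}\,w)^2+(\pi_1+2\sqrt{\pi_0\pi_2})v^2+(\theta-\theta_*)a(\psi_0e^2+\psi_1v^2).
\]
The right-hand side is positive definite in $(e,v,w)$ and continuous in $a$. This proves the claim.

\emph{Step 2: $\kappa\le2+\sqrt3$.} Take $\tau$ from \eqref{tau}, and let $\psi_0=1-s+s^2$, $\psi_1=2s(1-s^2)$ and $\rho\equiv s$. Comparing coefficients with the help of \eqref{tau}, we find
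\[
\Pi_a(z)=s(1-s^4)\Big(z-\frac1{2+2s}\Big)^2+\frac{\tau^2}{4s}(a-\lambda)(L_A-a),
\]
as required.

\emph{Step 3: $2+\sqrt3\le\kappa\le10$.} Multiplying $A$ by a constant and dividing $\theta,\theta_*,\tau$ by it, we may assume $\Delta=1$. Then $b=1/a$ ranges over $[b_-,b_+]$, where $b_+=b_-+1$ and $\frac19\le b_-\le\frac{\sqrt3-1}2$. Set
\[
\tau=b_-+\frac12-\frac{\sqrt3}6,\qquad\psi_1=\frac{\sqrt3}{4\tau},\qquad\psi_0=1-\frac{\psi_1}3,\qquad k=\frac{1/\sqrt3-\tau}{2(b_-+b_+)}.
\]
Since $0.32\le\tau\le1/\sqrt3$, we have $\frac34\le\psi_1\le\frac32$ and $0\le k\le\frac19$. The weight
\[
\rho(a)=\tfrac12+k+kb_-b_+a^2
\]
is admissible. Also $\pi_2=\psi_1-\psi_1^2/(4\rho)>0$, because $4\rho\ge2>\psi_1$.

Introduce
\[
X=(b-b_-)(b_+-b),\qquad\ell=\tfrac12\big(b-\tau+1/\sqrt3\big),\qquad\delta=kX/b.
\]
These satisfy
\[
b\rho=\ell-\delta,\qquad4\ell^2-3(b-\tau)^2=2X,\qquad4\ell=\sqrt3+1-2(b_+-b)\ge\sqrt3-1,
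\]
as well as $0\le\delta\le X$ and $\delta\le(b_+-b)/9$. Put $u=z-\frac13$, so that $\psi=1+\psi_1u$. Expanding with $\theta_*=1/(3\sqrt3)$ gives $6b^2\rho\,\Pi_a=B_0+B_1u+B_2u^2$, where $B_2>0$ and
\[
B_0=X-2\delta^2,\qquad B_1=\big(2\psi_1-\tfrac32\big)X+\big(\tfrac{3\sqrt3}2-4\psi_1\ell\big)\delta-6\delta^2.
\]
The coefficient of $X$ is nonnegative both in $B_1$ and in $3B_0-B_1$. Using $X\ge\delta$, we obtain
\begin{align*}
B_1&\ge\delta\big[(\sqrt3-1)(\tfrac32-\psi_1)+2\psi_1(b_+-b)-6\delta\big]\ge0,\\
3B_0-B_1&\ge\delta\,(3-\sqrt3)(\tfrac32-\psi_1)\ge0.
\end{align*}
Hence $B_0+B_1u\ge0$ for $u\ge-\frac13$, and $\Pi_a\ge0$ on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
Parts (a) and (b) follow from Lemmas \ref{lyap} and \ref{cert}. Part (c) is the argument of \cite{AHM} with a sharper use of Young's inequality. Since $-\ip vr\le\frac14\|f+\alpha e\|^2$, relations \eqref{drift} and \eqref{gap} give
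\[
\tfrac12\tfrac d{dt}\|e\|_A^2\le-\Big(\alpha\lambda-\frac{(1+\alpha)^2}{4\mu}\Big)\|e\|^2+o(\alpha)\|e\|.
\]
Thus $V=\|e\|_A^2$ satisfies \eqref{final}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{div}]
Part (c) follows from Example \ref{ex3} and Lemma \ref{inst} with $D=I$.

For (a) and (b), Examples \ref{ex1} and \ref{ex2}(b) provide modes in $\mathbb C^2$ with the required Lipschitz constants and with strengths $\vartheta=\Delta/4$ and $\vartheta=\theta_*$, respectively. Each has $(\xi,\eta)=i\vartheta/\omega$. The vectors $\xi,\eta$ form an $A$-orthogonal basis. Hence $p,q$ are coordinates, and $\chi=(i\vartheta/\omega)p+\beta q$ with $\beta=\|\eta\|^2/(A\eta,\eta)$. System \eqref{pq} with $D=I$ becomes
\begin{equation}\label{planar}
\dot p=(i\omega-\alpha)p+q,\qquad\beta\dot q=-\mu q+\vartheta p+\frac{i\vartheta}\omega(\alpha p-q).
\end{equation}
Consider the indefinite form
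\begin{equation}\label{chet}
U=\tfrac\vartheta2|p|^2-\tfrac\beta2|q|^2+2\alpha\beta\Re(q\bar p).
\end{equation}
It does not contain $\mu$, so no regularity of the gain is needed. By \eqref{planar} and $\dot\alpha=o(\alpha)$,
\[
\dot U=\vartheta\alpha|p|^2-2\alpha\mu\Re(q\bar p)+\mu|q|^2+O(\alpha)\big(|p||q|+|q|^2\big).
\]
The first three terms sum to at least $(1-\sqrt{\alpha\mu/\vartheta})(\vartheta\alpha|p|^2+\mu|q|^2)$. The last is $o(1)(\alpha|p|^2+\mu|q|^2)$, because $\alpha/\mu\to0$. If $\limsup\alpha\mu<\vartheta$, it follows that $\dot U\ge c\alpha|U|$ for large $t$. Along the trajectory that passes through $\xi$ at a sufficiently late time, $U\to\infty$, and therefore $\|x\|\to\infty$.
\end{proof}

\begin{remark}
Let $\kappa>1$, $\alpha=(1+t)^{-a}$ and $\mu=\theta(1+t)^b$, with $0<a<1$ and $b\ge0$. The result of \cite{AHM} covers $b>a$. Theorem \ref{div} gives divergence for every $b<a$. For $b=a$, convergence is guaranteed when $\theta$ exceeds the bounds of Theorem \ref{conv}, and it can fail when $\theta$ is below those of Theorem \ref{div}.
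\end{remark}

The factor $\Delta$ vanishes when $\lambda=L_A$. In that case the gain need not grow at all, and this property characterizes scalar operators.

\begin{theorem}\label{const}
Fix $A$ as in \textup{(A1)}, $\alpha$ as in \textup{(A3)}, and a constant $\mu>0$. All trajectories of \eqref{NN} converge strongly to $x^\dagger$, for all $F$ and $C$ allowed by Assumption \ref{ass}, if and only if $A$ is a multiple of the identity.
\end{theorem}

\begin{proof}
If $A$ is scalar, we may assume $A=I$. Put $\tilde f=f+\alpha e$ and
\[
V=\tfrac{\mu^2}2\|e\|^2-\mu\Gamma-\tfrac12\|v\|^2-\ip{v}{\tilde f}.
\]
By \eqref{gap}, $\frac12\|\mu e+v\|^2\le V\le K\|e\|^2$. We have $\frac d{dt}\tilde f=g+\alpha v+\dot\alpha x-\dot{\bar y}$. Lemma \ref{traj} and \eqref{drift} give
\begin{align*}
\dot V&\le-\mu^2\ip{e}{\tilde f}-\ip{v}{\tfrac d{dt}\tilde f}+o(\alpha)(\|e\|+\|v\|)\\
&\le-\alpha(\mu^2\|e\|^2+\|v\|^2)+o(\alpha)(1+\|e\|^2+\|v\|^2).
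\end{align*}
So \eqref{final} holds, and $\mu e+v\to0$. Then $\dot e=-\mu e+o(1)$, which implies $e\to0$.

If $A$ is not scalar, choose a unit vector $n$ with $n'=A^{-1}n-\ip{A^{-1}n}{n}n\ne0$. For $R>0$, let
\[
C=n^\perp,\qquad Fx=\frac R{\|n'\|^2}A^{-1}\big(\ip{x}{n'}n-\ip xn n'\big).
\]
Then $AF$ is skew and the solution set is a subspace, so (A2) holds. The functional $p(x)=-\ip{Fx}{n}/R$ does not depend on $R$, and $p(n)=1$. With $u=x-p\,n$, the network gives $\dot p=Rp+O(\|x\|)$ and $\dot u=O(\|x\|)$, uniformly in $R$ and $t$. Wherever $U=p^2-\|u\|^2$ is positive, we have $\dot U\ge(2R-K)p^2$. For large $R$ this gives $\dot U\ge U$, so the trajectory starting at $n$ is unbounded.
\end{proof}

\section{Discretization of the neural network}

The explicit scheme of \cite{AHM} is
\begin{equation}\label{euler}
y^k=P(F_{\alpha_k}x^k-\mu_kAx^k),\qquad x^{k+1}=x^k+h_k(y^k-F_{\alpha_k}x^k).
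\end{equation}
We assume that its parameters are positive and satisfy
\begin{equation}\label{steps}
\alpha_k\to0,\quad\sum_kh_k\alpha_k=\infty,\quad\frac{\alpha_{k+1}-\alpha_k}{h_k\alpha_k^2}\to0,\quad h_k\mu_k\to0,\quad\frac{h_k}{\alpha_k}\to0.
\end{equation}
The first four conditions are those of \cite[Theorem 4.1]{AHM} other than $\alpha_k\mu_k\to\infty$. The fifth follows from the fourth whenever $\liminf\alpha_k\mu_k>0$.

\begin{theorem}\label{disc}
Let \eqref{steps} hold.
\begin{itemize}
\item[\textup{(i)}] Assume \textup{(A1)}, \textup{(A2)} and $\mu_{k+1}-\mu_k=o(h_k\mu_k)$. If $F$, $\kappa$ and $\liminf\alpha_k\mu_k$ satisfy the conditions of Theorem \ref{conv}\textup{(a)} or \textup{(b)}, then $x^k\to x^\dagger$ strongly.
\item[\textup{(ii)}] For the problems of Theorem \ref{div}\textup{(a)} and \textup{(b)}, scheme \eqref{euler} has an unbounded orbit whenever $\mu_k/\alpha_k\to\infty$, $\limsup\alpha_k\mu_k$ is below the bound stated there, and $h_k(\mu_kL_A+\|F\|+\alpha_k)<1$ for all $k$.
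\end{itemize}
\end{theorem}

\begin{proof}
Again let $L=1$. Write $\partial u_k=(u_{k+1}-u_k)/h_k$. We use the earlier notation with $\partial$ in place of $d/dt$, so $v=\partial x$, $w=\partial v$ and $g=\partial(Fx)$. Quantities without an index are taken at index $k$.

(i) Relations \eqref{drift}, \eqref{gap}, \eqref{normal} and \eqref{adm} remain valid, and \eqref{normal} gives $\ip{\partial m}{\partial y}\le0$. In place of \eqref{mdot} we have
\[
\mu\,\partial m=\mu Av+\frac{\mu}{\mu_{k+1}}w-\frac{\partial\mu}{\mu_{k+1}}v,\qquad\partial y=w+g+\alpha v+(\partial\alpha)x^{k+1},
\]
where $\mu/\mu_{k+1}\to1$ and $\partial\mu/\mu_{k+1}\to0$. By \eqref{normal}, $\ip{m_{k+1}}{\partial y}\le0\le\ip{\bar m}{\partial\bar y}$. Therefore
\[
-\partial\Gamma=\ip{\partial m}{r}+\ip{m_{k+1}}{\partial y-\partial\bar y}\le\ip{\partial m}{r}-\ip{m-\bar m+h\,\partial m}{\partial\bar y}.
\]
The discrete product rule adds $\frac12h\mu\|\partial e\|_A^2$ and $\frac12h\mu\|w\|_A^2$ to the first two lines of \eqref{threeineq}. Both are $o(1)\mathcal E$ because $h\mu\to0$. So all of \eqref{threeineq} holds with $\partial$.

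The additional terms in the differences of $\ip{\sigma_0(A)f}{e}$ and $\ip{\sigma_1(A)e}{v}$ are $O(h)\mathcal E$. Finally,
\[
\mu\,\partial(W/\mu)=\partial W-\frac{\partial\mu}{\mu_{k+1}}W_{k+1},\qquad W_{k+1}=O(\mathcal E).
\]
With the certificates of Lemma \ref{cert}, the proof of Lemma \ref{lyap} now gives
\[
V_{k+1}\le(1-ch_k\alpha_k)V_k+o(h_k\alpha_k).
\]
An eventually nonnegative sequence satisfying this inequality tends to zero when $\sum h_k\alpha_k=\infty$ \cite{Xu}. Hence $x^k-x_{\alpha_k}\to0$.

(ii) Evaluate \eqref{chet} at $(\alpha_k,x^k)$. By \eqref{planar}, $|\partial p|+|\partial q|\le K(|p|+|q|+\mu|q|)$. Thus $\partial U$ equals the expression found for $\dot U$, up to
\[
O(h)\big(|p|^2+|q|^2+\mu^2|q|^2\big)+O(|\partial\alpha|)\big(|p|^2+|q|^2\big).
\]
By \eqref{steps} and $\alpha/\mu\to0$, this is $o(1)(\alpha|p|^2+\mu|q|^2)$. Consequently $U_{k+1}\ge U_k+ch_k\alpha_k|U_k|$ for large $k$. The bound on $h_k$ makes every step an invertible linear map. Some orbit therefore passes through $\xi$ at a sufficiently late index, and along it $U_k\to\infty$.
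\end{proof}

\section{Examples}

We now construct the modes used above. Suppose that $G$ and $\xi$ are real, $AG$ is symmetric, $(A\xi,\xi)=1$ and $\omega=(AG\xi,\xi)>0$. Then $F=-iG$ defines a mode, with
\begin{equation}\label{real}
\vartheta=\omega\,(G\xi-\omega\xi,\xi),\qquad(\xi,\eta)=i\vartheta/\omega.
\end{equation}

\begin{example}\label{ex1}
Let $A=\operatorname{diag}(\lambda,L_A)$.

(a) Take
\[
G=\frac1{\sqrt2}A^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}A^{1/2},\qquad\xi=\frac1{\sqrt2}A^{-1/2}\begin{pmatrix}1\\1\end{pmatrix}.
\]
Then $F$ is an isometry of the energy norm, $\omega=1/\sqrt2$, and $G\xi-\omega\xi=\frac12A^{-1/2}(1,-1)^T$. By \eqref{real}, $\vartheta=\Delta/4$.

(b) Take
\[
G=\operatorname{diag}(1,-1),\qquad\xi=\Big(\sqrt{\tfrac{1+\omega}{2\lambda}},\ \sqrt{\tfrac{1-\omega}{2L_A}}\Big)^T,\qquad0<\omega<1.
\]
Then $\|F\|=1$ and $\vartheta=\frac12\omega(1-\omega^2)\Delta$. The choice $\omega=1/\sqrt3$ gives $\vartheta=\Delta/(3\sqrt3)$, which is $\theta_*$ for $\kappa\ge2+\sqrt3$.
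\end{example}

\begin{example}\label{ex2}
Put $S=\lambda+L_A$. Let $0<\phi<\pi/2$, $s=\sin\phi$ and $a_0>0$ satisfy
\begin{equation}\label{det}
a_0S-\frac{a_0^2}{1-s^2}=\lambda L_A.
\end{equation}
With $\omega=(2+2s)^{-1/2}$ and $\sigma=1-(1-s)S/a_0$, take $\xi=(a_0^{-1/2},0)^T$ and
\[
A=\begin{pmatrix}a_0&a_0\tan\phi\\a_0\tan\phi&S-a_0\end{pmatrix},\qquad
G=\omega\begin{pmatrix}1+s&\cos\phi\\-\cos\phi&1+s\end{pmatrix}\begin{pmatrix}1&0\\0&\sigma\end{pmatrix}.
\]
By \eqref{det}, the eigenvalues of $A$ are $\lambda$ and $L_A$. Both off-diagonal entries of $AG$ equal $\omega\sigma a_0(1+s)/\cos\phi$, and its upper left entry is $\omega a_0$. The matrix $G$ is a rotation times $\operatorname{diag}(1,\sigma)$, so $\|F\|=1$ if $|\sigma|\le1$. By \eqref{real},
\[
\vartheta=\frac s{2a_0(1+s)}.
\]

(a) The values $s=(L_A-\lambda)/S$ and $a_0=2\lambda L_A/S$ satisfy \eqref{det}. They give $\sigma=-\lambda/L_A$ and $\vartheta/\|\xi\|^2=\frac14(1-\lambda/L_A)$.

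(b) For $1<\kappa\le2+\sqrt3$, take $s,\tau$ from \eqref{sdef} and \eqref{tau}, and let $a_0=(1-s)/\tau$. Then \eqref{tau} gives \eqref{det} and $\vartheta=\theta_*$. Moreover $\sigma=1-\tau S\in[-1,1]$, because $s\le\frac12$.
\end{example}

The last example shows that Theorem \ref{conv}(b) is false for sufficiently large $\kappa$.

\begin{example}\label{ex3}
For $N\ge3$, let $T$ be the $N\times N$ matrix with $\frac12$ on the diagonal, $1$ below it and $0$ above it. All entries of $T+T^*$ equal $1$, so $T+T^*\ge0$. Put
\[
\zeta=N^{-1/2}\big(\exp(-2\pi ij/N)\big)_{j=0}^{N-1},\qquad\nu=\tfrac12\cot(\pi/N),\qquad\varepsilon=\frac1{2+2\nu}.
\]
Summing a geometric series shows that $T\zeta-i\nu\zeta$ has equal entries. The entries of $\zeta$ sum to zero, so $(T\zeta,\zeta)=i\nu$. For $R>1$, define on $\mathbb C^{N+1}$
\[
A=\lambda\operatorname{diag}(1,R,\dots,R^N),\qquad F=A^{-1/2}\begin{pmatrix}-i&0\\0&T\end{pmatrix}A^{1/2},\qquad\xi=A^{-1/2}\begin{pmatrix}\sqrt{1-\varepsilon}\\\sqrt\varepsilon\,\zeta\end{pmatrix}.
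\]
This is a mode with $\omega=1-\varepsilon-\varepsilon\nu=\frac12$.

As $R\to\infty$, the lower block of $F$ tends to $\frac12I$. Hence $\|F\|=1$ for large $R$. At the same time, $\xi$ tends to $\xi_\infty=(\sqrt{(1-\varepsilon)/\lambda},0,\dots,0)^T$ and $\eta$ tends to $-\frac i2\xi_\infty$. Therefore $\vartheta\to(1-\varepsilon)/(4\lambda)$. Taking first $N$ and then $R$ large, we obtain strengths arbitrarily close to $1/(4\lambda)$.
\end{example}

\section{Conclusions}

For $\kappa>1$, the order $1/\alpha$ of the gain in \cite{AHM} cannot be lowered among gains bounded away from zero, but the product $\alpha\mu$ may stay bounded. For regular gains we found its critical value for every $\kappa$ in the energy norm, and for $\kappa\le10$ in the original norm. In both cases a linear problem in $\mathbb R^4$ is extremal among all nonlinear problems in Hilbert space that satisfy (A1) and (A2). For arbitrary continuous gains, $L^2/(4\lambda)$ is the best sufficient bound that does not involve $L_A$. We have not treated products $\alpha\mu$ that tend exactly to the critical value.

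\medskip\noindent
\textbf{Open questions.} \emph{What is the critical value in the original norm for $\kappa>10$? In particular, at which $\kappa$ does the formula $L^2\Delta/(3\sqrt3)$ cease to hold? Do parts \textup{(a)} and \textup{(b)} of Theorem \ref{conv} remain true for gains that are merely continuous?}

\end{document}
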